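# A sharp heterogeneity condition for causal feature selection with general response types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant causal prediction has been extended to binary, ordinal, count and survival responses by means of transformation models. That extension tests all $2^d$ subsets of covariates, its coverage is asymptotic, and its identification of all causal parents assumes faithfulness. We ask how much heterogeneity makes both faithfulness and the subset search unnecessary. The response follows a linear shift transformation model with a known log-concave error density, and all other mechanisms are arbitrary. Using residuals that are convex in the parameters, we obtain a procedure that solves $d$ convex programs and has finite-sample coverage. Its power is governed by two weighted covariate means per environment. A parent is identifiable if no hyperplane opposing the sign of its coefficient separates the two families of means. Under boundedness and margin conditions, the procedure then finds it in polynomial time. We prove a converse for responses with finitely many levels, a non-constant linear predictor in each environment and at least one non-parent: every configuration of means that such a hyperplane separates strictly arises from a model in which the parent is not identifiable. The threshold is also computational. For every response type, weakening the condition by any fixed factor rules out polynomial-time recovery in the worst case unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, even when the parents are identifiable.

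## 1 Introduction

### 1.1 Motivation

Suppose that a response $Y$ and covariates $X=(X^1,\dots,X^d)$ are observed in several environments, and that we want to find the direct causes of $Y$. Invariant causal prediction (ICP; Peters et al., 2016) looks for sets $S$ such that the law of $Y$ given $X^S$ is the same in every environment, and reports their intersection. Kook et al. (2025) carried this idea to general response types by modelling $Y$ given its causes with a transformation model (TRAM; Hothorn et al., 2018).

Their work leaves two questions. The first is how different the environments must be. They identify all parents under faithfulness, which they note is hard to analyse in TRAMs. The second is whether the search over subsets can be avoided.

In a linear model, one condition settles both questions. If the environment means of $X$ affinely span $\mathbb R^d$, the causal coefficients solve a linear system, whatever the other mechanisms are. We show that for a binary or ordinal response this condition gives neither identifiability nor tractability, and we find a condition that gives both. The starting point is a change of residual.

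**Example 1 (Convex residuals in logistic regression).** Let $Y$ be binary, with log-odds $\eta$ that are an affine function of its parents. The score residual $Y-\operatorname{expit}(\eta)$ is neither convex nor concave in $\eta$. The residuals
$$Ye^{-\eta}-(1-Y)\qquad\text{and}\qquad(1-Y)e^{\eta}-Y$$
also have mean zero in every environment, and both are convex. The affine functions $\eta$ for which all these means are at most zero therefore form a convex set. This set contains the causal function even if some covariates are effects of $Y$.

For instance, let
$$X^1=a_E+U_1,\qquad \mathbb P(Y=1\mid X^1,E)=\operatorname{expit}(\beta X^1),\qquad X^2=a'_E+g(X^1,Y)+U_2 .$$
Here $\beta\neq0$, the noises are independent, $|U_1|\le 1/2$, $U_2$ is centred, and $g$ is any function with values in $[0,1]$. Take three environments, with shifts $(a_e,a_e')$ equal to $(0,0)$, $(3,0)$ and $(0,3)$. The six convex inequalities then have exactly one solution, the causal one (see Section 4.1).

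### 1.2 Related work

ICP was developed for linear models by Peters et al. (2016) and for nonlinear models by Heinze-Deml et al. (2018). Kook et al. (2025) test each subset using score residuals, with an asymptotic level guarantee under rate conditions on two regressions. Bodik and Chavez-Demoulin (2025) and Polinelli et al. (2024) use restrictions on the mechanism of $Y$ to identify parents from one environment, again by searching over subsets. For a binary response, the squared Pearson residual used by Polinelli et al. equals one plus the sum of the two residuals in Example 1.

Several methods avoid enumeration. Rothenhäusler et al. (2019) and Wang et al. (2024) assume a linear system with additive interventions. Martinet et al. (2022) test one variable at a time by minimizing a measure of non-invariance over the models that omit it. We adopt this formulation. Their minimization is non-convex, and Zhang et al. (2026) solve a related problem for linear models by mixed-integer programming. Gu et al. (2025) prove that finding an invariant set is NP-hard for linear models with two environments, even under identifiability. They also give a relaxation that succeeds under additional low-dimensional structure.

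We know of no earlier method for discrete responses that combines polynomial running time, finite-sample coverage and a recovery guarantee while leaving the other mechanisms unrestricted. Nor do we know of an earlier hardness result that meets such a guarantee at an exact threshold.

Our tools have established origins. The residuals rest on the identity of Horvitz and Thompson (1952), which is also used to fit propensity scores (Imai and Ratkovic, 2014). Their convexity comes from log-concavity (Prékopa, 1973; Pratt, 1981). The test is a betting test (Waudby-Smith and Ramdas, 2024), related to universal inference (Wasserman et al., 2020). Our condition resembles the overlap condition for existence of the logistic maximum likelihood estimator (Albert and Anderson, 1984). The hardness proof modifies the construction by which Kook et al. show non-identifiability from a single environment.

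### 1.3 Summary

Section 2 introduces the model, a linear shift TRAM with known log-concave error density, and its convex residuals. Section 3 gives the procedure and its finite-sample coverage (Theorem 4). Section 4 defines a margin $\Delta_j$ for each parent $j$ and proves three results.

- If $\Delta_j>0$, then $j$ is identifiable without faithfulness. If the covariates and parameters are bounded and the response probabilities are bounded away from zero, the procedure finds $j$ with a sample size of order $\Delta_j^{-2}$ (Theorem 6).
- For responses with finitely many levels and at least one non-parent, every non-degenerate configuration of means with $\Delta_j<0$ is realized by a model in which $j$ is not identifiable (Theorem 8).
- For every response type, worst-case polynomial-time recovery ends at the same threshold, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem 9).

## 2 Transformation models and convex residuals

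### 2.1 Linear shift transformation models

Let $F$ be a known distribution function with a strictly positive, log-concave density $f$ on $\mathbb R$. A *baseline* is a non-decreasing, right-continuous function $h:\mathbb R\to[-\infty,\infty]$ with limits $-\infty$ and $+\infty$. Put $h^{-1}(z)=\inf\{y:h(y)\ge z\}$. Step functions $h$ give binary, ordinal and count responses, and continuous $h$ give continuous responses. Logistic, normal and minimum extreme value errors give the proportional odds, probit and Cox models.

**Setting 1 (Multiple environments).** The environment $E$ takes values in $[q]=\{1,\dots,q\}$, and
$$Y=h_*^{-1}(Z+\beta_*^\top X),\qquad Z\sim F,\qquad Z\text{ independent of }(X^{S_*},E),\tag{1}$$
where $S_*=\operatorname{supp}\beta_*$ is the set of causal parents. We observe $n$ independent copies of $(Y,X,E)$, of which $n_e$ come from environment $e$.

By a *structural causal TRAM* we mean an acyclic structural causal model with independent noises in which $Y$ has the assignment in (1) and $E$ is not a descendant of $Y$. The other assignments are arbitrary. Every such model satisfies Setting 1. Continuous environments can be discretized without affecting (1).

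**Definition 2 (Invariance; Kook et al., 2025).** A set $S\subseteq[d]$ is *invariant* if there are a baseline $h$ and a vector $\beta$ supported in $S$ such that
$$\mathbb P(Y\le y\mid X^S,E)=F(h(y)-\beta^\top X)\quad\text{for all }y.$$
The set $S_I$ of *identifiable parents* is the intersection of all invariant sets.

Since $S_*$ is invariant, $S_I\subseteq S_*$.

### 2.2 Inverse-probability residuals

Fix cut points $y_1<\dots<y_K$ at which $h_*$ takes finite, strictly increasing values. Only these values of the baseline will matter. The parameter is $\theta=(\vartheta_1,\dots,\vartheta_K,\beta)$ with $\vartheta_1<\dots<\vartheta_K$, and its true value $\theta_*$ has $\vartheta_k=h_*(y_k)$.

Put $y_0=\vartheta_0=-\infty$ and $y_{K+1}=\vartheta_{K+1}=\infty$. For an interval $I=(y_k,y_l]$ with $k<l$, define
$$\pi_\theta(I\mid x)=F(\vartheta_l-\beta^\top x)-F(\vartheta_k-\beta^\top x),\qquad W_I(\theta)=\frac{\mathbf 1(Y\in I)}{\pi_\theta(I\mid X)} .$$
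We call $W_I(\theta)-1$ an *inverse-probability residual*. Example 1 is the binary logistic case.

**Proposition 3.** (i) If $\theta$ is the parameter of an invariant set, then $\mathbb E[W_I(\theta)\mid E]=1$.

(ii) For each observation and each $\lambda\in(0,1)$, both $W_I(\theta)$ and $\log(1-\lambda+\lambda W_I(\theta))$ are convex in $\theta$.

The proof is in Appendix A.1.

## 3 Convex invariant causal prediction

Choose $M$ pairs $(e,I)$ of an environment and an interval. Let $\Theta$ be a convex set known to contain $\theta_*$; it may be the whole parameter space.

**Algorithm 1 (Convex ICP).** The input is the data and a level $\alpha\in(0,1)$.

1. Set $\ell=1+\log(M/\alpha)$ and $\lambda_e=\min\{1/2,\sqrt{\ell/n_e}\}$.
2. Form the convex function
$$L_n(\theta)=\max_{(e,I)}\ \sum_{i:E_i=e}\log\bigl(1-\lambda_e+\lambda_eW_{I,i}(\theta)\bigr).$$
3. For each $j\in[d]$, compute a number $T_j\in[t_j,t_j+1]$, where $t_j=\inf\{L_n(\theta):\theta\in\Theta,\ \beta_j=0\}$.
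4. Return $\hat S=\{j:T_j>\ell\}$.

**Theorem 4 (Finite-sample coverage).** Under Setting 1, $\mathbb P(\hat S\subseteq S_*)\ge1-\alpha$ for every $n$, also conditionally on $E_1,\dots,E_n$.

The proof is in Appendix A.2. The theorem needs no moment conditions, no smoothness of the baseline and no model for $E$ given $X$.

## 4 How much heterogeneity is needed

### 4.1 Flipped means

Fix one of the cut points, $\bar y$. Write $\bar\vartheta$ for the corresponding coordinate of $\theta$, and put $z_*=\bar\vartheta_*-\beta_*^\top X$. Define the weights
$$\omega^-=\mathbf 1(Y\le\bar y)\frac{f(z_*)}{F(z_*)^2},\qquad \omega^+=\mathbf 1(Y>\bar y)\frac{f(z_*)}{(1-F(z_*))^2}.$$
Throughout this section we assume $\mathbb E[\omega^\pm(1+\|X\|_2)]<\infty$.

**Definition 5 (Flipped means and margin).** The *flipped means* of environment $e$ are
$$c_e^\pm=\frac{\mathbb E[\omega^\pm X\mid E=e]}{\mathbb E[\omega^\pm\mid E=e]} .$$
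The *margin* of $j\in S_*$ is
$$\Delta_j=\inf_{t\in\mathbb R,\ u\in\mathbb R^d:\ u_j=-\beta_{*j}}\ \max_{e\in[q]}\ \max\{u^\top c_e^--t,\ t-u^\top c_e^+\}.\tag{2}$$
We write $\Delta_j^B\ge\Delta_j$ for the same infimum restricted to $\|u\|_1\le2B$.

The name comes from binary logistic regression in a structural causal TRAM. Let $X(y)$ be the covariate vector under the intervention $Y:=y$. Since $f=F(1-F)$ and $Z$ is independent of $(X(0),E)$,
$$\mathbb E[\omega^-X\mid E]=\mathbb E[(1-F(z_*))X(0)\mid E]=\mathbb E[\mathbf 1(Y=1)X(0)\mid E].$$
The same calculation applies to $\omega^+$, and so
$$c_e^-=\mathbb E[X(0)\mid Y=1,E=e],\qquad c_e^+=\mathbb E[X(1)\mid Y=0,E=e].$$
These are the covariate means that cases and controls would have had with the opposite label.

The margin is the value of a linear program. It is positive exactly when no $(t,u)$ with $u_j\beta_{*j}<0$ satisfies
$$u^\top c_e^-\le t\le u^\top c_e^+\quad\text{for all }e.\tag{3}$$
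It is negative exactly when some such pair satisfies (3) strictly.

In Example 1, both flipped means of environment $e$ lie in the unit square centred at $(a_e,a_e'+1/2)$. Hence
$$\max_eu^\top c_e^--\min_eu^\top c_e^+\ge3\|u\|_\infty-\|u\|_1\ge\|u\|_\infty .$$
Thus $\Delta_1\ge|\beta|/2$, and (3) forces $(t,u)=0$. By inequality (5) in the appendix, this gives the uniqueness claimed in the example.

### 4.2 A positive margin is sufficient

**Assumption 1.** There are $\pi_0>0$ and $B\ge1$ such that $\|X\|_\infty\le1$ and $\pi_0\le F(z_*)\le1-\pi_0$ almost surely, and $|\bar\vartheta|+\|\beta\|_1\le B$ on $\Theta$. The pairs used in Algorithm 1 include $(-\infty,\bar y]$ and $(\bar y,\infty)$ for every environment.

**Theorem 6 (Identification and recovery).** Assume Setting 1.

(i) If $j\in S_*$ and $\Delta_j>0$, then $j\in S_I$.

(ii) Suppose that Assumption 1 also holds, and put
$$\varepsilon_n=\sqrt{\frac{\log(2M(d+2)/\alpha)}{\min_en_e}} .$$
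There is a constant $C$, depending only on $F$ and $\pi_0$, such that with probability at least $1-2\alpha$, conditionally on $E_1,\dots,E_n$,
$$\{j\in S_*:\Delta_j^B>CB\varepsilon_n\}\ \subseteq\ \hat S\ \subseteq\ S_* .$$

The proof is in Appendix A.3.

**Running time.** It suffices to take $K=1$ and $\Theta=\{\|\theta\|_1\le B\}$. If $|L_n|\le V$ on $\Theta$ with $V\ge2$, the ellipsoid method computes each $T_j$ from $O(d^2\log(dV))$ evaluations of $L_n$ and a subgradient (Bubeck, 2015, Theorem 2.4). For the three error distributions named above, $\log V=O(B+\log n)$.

For any other $F$, continue $-\log F$ and $-\log(1-F)$ along their tangents outside the interval on which $\pi_0\le F\le1-\pi_0$. Then $V=O(nB)$. The guarantees for $\hat S$ under Assumption 1 are unchanged, because their proofs use only convexity and the values and gradients at $\theta_*$. The running time is therefore polynomial in $n$, $d$ and $B$, counting evaluations of $F$, $f$ and elementary functions as single steps.

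The restricted margin can be positive with far fewer environments than covariates. Let $\mu_e=\mathbb E[X\mid E=e]$ and $\beta_{\min}=\min_{j\in S_*}|\beta_{*j}|$.

**Proposition 7 (Random environments).** Let $\|\beta_*\|_1\le B$. Suppose that the environments are drawn at random, so that $\mu_1,\dots,\mu_q$ are i.i.d. in $[-1,1]^d$ and $\|c_e^\pm-\mu_e\|_2\le\tau$ for all $e$. Suppose also that, for some $\sigma,p_0>0$ and every Euclidean unit vector $u$,
$$\mathbb P\bigl(u^\top(\mu_1-\mathbb E\mu_1)\ge\tau+2\sigma\bigr)\ge p_0 .$$
If $q\ge200B^2\log(2d/\alpha)/(\beta_{\min}\sigma p_0)^2$, then with probability at least $1-\alpha$ we have $\Delta_j^B\ge\sigma|\beta_{*j}|$ for all $j\in S_*$.

The proof is in Appendix A.4. Suppose that $B/\beta_{\min}$ is of order $s=|S_*|$ and the other constants are fixed. Under the assumptions of both results, $O(s^2\log d)$ environments with $O(s^2\log d)$ observations each then suffice for exact recovery.

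### 4.3 The condition cannot be improved

Could a weaker condition on the flipped means guarantee identifiability? For responses with finitely many levels the answer is no, apart from the boundary cases excluded below.

Flipped means always satisfy $\beta_*^\top c_e^+<\beta_*^\top c_e^-$, unless $\beta_*^\top X$ is constant in environment $e$. Indeed, the density ratio of the two weighted laws of $\beta_*^\top X$ is proportional to $(1-F(z_*))/F(z_*)$, which is strictly increasing in $\beta_*^\top X$.

**Theorem 8 (Converse).** Fix $F$, a baseline $h_*$ for which the response has finitely many levels, and a cut point $\bar y$. Let $\beta_*$ have at least one zero entry, and let $\beta_{*j}\ne0$. Let $c_e^\pm\in\mathbb R^d$, $e\in[q]$, be any points such that $\beta_*^\top c_e^+<\beta_*^\top c_e^-$ for all $e$ and the quantity $\Delta_j$ in (2) is negative.

Then there is a structural causal TRAM with parameters $(h_*,\beta_*)$ and exactly these flipped means in which $j\notin S_I$. In this model, any procedure with coverage $1-\alpha$ over all structural causal TRAMs selects $j$ with probability at most $\alpha$, at every sample size.

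The proof is in Appendix A.5.

### 4.4 A computational threshold

Put $m_e=(c_e^++c_e^-)/2$ and $D_e=(c_e^+-c_e^-)/2$. For $r\in[0,1]$ and $\sigma>0$, consider the condition
$$\max_{e}\bigl\{|u^\top m_e-t|-r|u^\top D_e|\bigr\}\ge\sigma\|u\|_\infty\quad\text{for all }t\in\mathbb R,\ u\in\mathbb R^d .\tag{4}$$
Shrink each segment $[c_e^-,c_e^+]$ by the factor $r$ about its midpoint. Condition (4) says that every hyperplane misses at least one of the shrunken segments, with a margin. For $r=0$ it is a rank condition on the midpoints. For $r=1$ it implies $\Delta_j\ge\sigma|\beta_{*j}|$, because the inner maximum in (2) equals $|u^\top m_e-t|-u^\top D_e$.

Fix $F$, $h_*$ and $\bar y$. Let $\mathcal P(r,\sigma,b,\pi_0)$ be the class of structural causal TRAMs, in all dimensions $d$, in which:

- $E$ is uniform on $q\le2d+1$ values;
- $\|X\|_\infty\le1$ and $\pi_0\le F(z_*)\le1-\pi_0$;
- all non-zero coefficients equal $b$;
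- condition (4) holds.

We say that $S$ *violates invariance by* $c$ if, for every $\bar\vartheta$ and every $\beta$ supported in $S$,
$$\max_e\ \mathbb E\Bigl[\bigl|\mathbb P(Y\le\bar y\mid X^S,E)-F(\bar\vartheta-\beta^\top X)\bigr|\Bigm|E=e\Bigr]\ge c .$$

**Theorem 9 (Threshold at $r=1$).** Fix any $F$, $h_*$ and $\bar y$ as above.

(i) For all $\sigma,b,\pi_0>0$, Algorithm 1, implemented as in Section 4.2, returns $S_*$ with probability at least $2/3$ on $\mathcal P(1,\sigma,b,\pi_0)$. It uses $O(d^3\log 2d)$ observations and time polynomial in $d$.

(ii) For every $r<1$ there are $\sigma,b,\pi_0,c>0$ such that $\mathcal P=\mathcal P(r,\sigma,b,\pi_0)$ has the following properties.

- (a) It contains two models with the same observed distribution and disjoint, non-empty parent sets.
- (b) Consider the models in $\mathcal P$ in which every $S\ne S_*$ violates invariance by $c$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no randomized algorithm with running time polynomial in $d$ returns $S_*$ with probability at least $2/3$ on all of them.

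(iii) If the response has finitely many levels, (ii) remains true when the models must also satisfy $\max_e|u^\top\mu_e-t|\ge\sigma\|u\|_\infty$ for all $(t,u)$.

The proof is in Appendix A.6. The condition in (iii) is the rank condition that solves the problem for linear models.

### 4.5 Practical aspects

**Censoring.** Suppose that inspection or follow-up times are recorded for all units, and that $Z$ is independent of these times, $X^{S_*}$ and $E$ jointly. The times, suitably discretized, can then be absorbed into $E$. In each environment one uses the intervals $I$ for which $\mathbf 1(Y\in I)$ is observed. This does not cover censoring times that go unrecorded when the event occurs first.

**Nonlinear effects.** The vector $X$ may consist of basis functions of the original covariates. Step 3 then sets to zero all coefficients that involve a given covariate. Theorem 4 and its proof are unchanged.

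**Feedback.** For discrete responses, coverage survives even when $Y$ affects its own causes.

**Proposition 10.** Let $Y$ have finitely many levels, and let each interval used in Algorithm 1 contain a single level. Replace (1) by the assumption that $(X,Y)$ is some solution of
$$X=g(Y,E,N),\qquad Y=h_*^{-1}(Z+\beta_*^\top X),$$
where $Z\sim F$ is independent of $(E,N)$ and $g$ is any measurable function. Then the conclusion of Theorem 4 holds.

The proof is in Appendix A.7.

## 5 Discussion

With score residuals, invariance has to be tested one subset at a time. Inverse-probability residuals turn it into convex constraints on the parameter. The gradients of these constraints are determined by the flipped means, and linear separability of those means marks the worst-case limit of both identification and efficient recovery.

The condition is sharp among conditions on the flipped means. A particular model with $\Delta_j<0$ may still be identifiable through other features of its distribution, so exhaustive ICP can find parents that Algorithm 1 misses. This is most likely with few or weak environments: for flipped means in general position, $\Delta_j>0$ requires $2q>d$. Theorem 8 does not cover $\Delta_j=0$ or responses with infinitely many levels. Algorithm 1 can use many cut points at once, and we have not determined how far additional response levels can substitute for environments.

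## Appendix

## A Proofs

### A.1 Proof of Proposition 3

(i) Let $S$ be the invariant set. Given $(X^S,E)$, the event $\{Y\in I\}$ has probability $\pi_\theta(I\mid X)>0$, and this is a function of $X^S$. Hence $\mathbb E[W_I(\theta)\mid X^S,E]=1$.

(ii) The function $(a,b,z)\mapsto\mathbf 1(a<z\le b)f(z)$ is log-concave, and marginals of log-concave functions are log-concave (Prékopa, 1973). So $F(b)-F(a)$ is log-concave on $\{a<b\}$, and likewise $F$ and $1-F$ are log-concave. Thus $-\log\pi_\theta(I\mid x)$ is convex in $\theta$. The maps $s\mapsto e^s$ and $s\mapsto\log(1-\lambda+\lambda e^s)$ are convex and increasing, which proves the claim when $Y\in I$. When $Y\notin I$, both functions are constant. ∎

### A.2 Proof of Theorem 4

Condition on $E_1,\dots,E_n$. For each pair $(e,I)$, the product $\prod_{i:E_i=e}(1-\lambda_e+\lambda_eW_{I,i}(\theta_*))$ has independent, non-negative factors with mean one. Markov's inequality and a union bound give $L_n(\theta_*)\le\log(M/\alpha)=\ell-1$ with probability at least $1-\alpha$. On this event, every $j\notin S_*$ has $T_j\le L_n(\theta_*)+1\le\ell$. ∎

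### A.3 Proof of Theorem 6

Write $W^-$ and $W^+$ for $W_I$ with $I=(-\infty,\bar y]$ and $I=(\bar y,\infty)$. They depend only on $(\bar\vartheta,\beta)$, and their gradients at $\theta_*$ are $G^\pm=\pm\omega^\pm(1,-X)$. For a parameter $\theta$, put $v=(t,u)=(\bar\vartheta-\bar\vartheta_*,\beta-\beta_*)$ and $w_e^\pm=\mathbb E[\omega^\pm\mid E=e]>0$. Convexity and Proposition 3(i) give
$$\begin{aligned}\mathbb E[W^-(\theta)\mid E=e]-1&\ge\mathbb E[G^-\mid E=e]^\top v=w_e^-(u^\top c_e^--t),\\ \mathbb E[W^+(\theta)\mid E=e]-1&\ge\mathbb E[G^+\mid E=e]^\top v=w_e^+(t-u^\top c_e^+).\end{aligned}\tag{5}$$

(i) Suppose that an invariant set omits $j$, and let $\theta$ be its parameter. Its thresholds are finite because $0<\mathbb P(Y\le y_k)<1$. The left sides of (5) vanish and $u_j=-\beta_{*j}$, so $\Delta_j\le0$.

(ii) Let $\bar f=\sup f$ and $f_0=\inf\{f(z):\pi_0\le F(z)\le1-\pi_0\}>0$. We take $C=(4+8\bar f)/(f_0\pi_0^3)$, which is at least $2$.

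Choosing $t=0$ and $u$ supported on $j$ in (2) shows that $\Delta_j^B\le B$. The first inclusion is therefore trivial if $\varepsilon_n>1/2$. Assume $\varepsilon_n\le1/2$. Since $\ell\le\log(2M(d+2)/\alpha)$, we have $\lambda_e=\sqrt{\ell/n_e}\le\varepsilon_n$.

Fix an environment $e$ and a sign, and drop both from the notation. Write $W_i=W_i(\theta_*)$, and let bars denote averages within the environment. We have $0\le W_i\le1/\pi_0$ and $\|G_i\|_\infty\le\bar f/\pi_0^2$. Apply Hoeffding's inequality to the $2q(d+2)\le M(d+2)$ scalar averages. With probability at least $1-\alpha$, for all environments and both signs,
$$|\bar W-1|\le\frac{\varepsilon_n}{\pi_0},\qquad\|\bar G-\mathbb EG\|_\infty\le\frac{\sqrt2\,\bar f\varepsilon_n}{\pi_0^2}.\tag{6}$$

Let $\phi_i(\theta)=\log(1+\lambda(W_i(\theta)-1))$. We have $\lambda(W_i-1)\ge-1/2$, and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. Also $\nabla\phi_i(\theta_*)=\lambda G_i/(1+\lambda(W_i-1))$. Hence
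$$\frac{\phi_i(\theta_*)}\lambda\ge W_i-1-\frac\lambda{\pi_0^2},\qquad\Bigl\|\frac{\nabla\phi_i(\theta_*)}\lambda-G_i\Bigr\|_\infty\le\frac{2\lambda\bar f}{\pi_0^3}.\tag{7}$$

Now let $\theta\in\Theta$ satisfy $L_n(\theta)\le2\ell$. Then $\bar\phi(\theta)/\lambda\le2\ell/(n_e\lambda)=2\lambda$. By convexity, $\bar\phi(\theta)\ge\bar\phi(\theta_*)+\nabla\bar\phi(\theta_*)^\top v$. Together with (6), (7) and $\|v\|_1\le2B$, this gives
$$(\mathbb EG)^\top v\le\varepsilon_n\Bigl(2+\frac1{\pi_0}+\frac1{\pi_0^2}\Bigr)+\frac{4\bar f\varepsilon_n}{\pi_0^3}\|v\|_1\le f_0\,CB\varepsilon_n .$$
We have $w_e^-=\mathbb E[f(z_*)/F(z_*)\mid E=e]\ge f_0$, and similarly $w_e^+\ge f_0$. By the equalities in (5), all the numbers $u^\top c_e^--t$ and $t-u^\top c_e^+$ are at most $CB\varepsilon_n$.

If in addition $\beta_j=0$, it follows that $\Delta_j^B\le CB\varepsilon_n$. So $\Delta_j^B>CB\varepsilon_n$ implies $t_j\ge2\ell$, and hence $j\in\hat S$. Theorem 4 gives the second inclusion. ∎

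### A.4 Proof of Proposition 7

Put $R=2B/\beta_{\min}\ge2$, $\tilde\mu_e=\mu_e-\mathbb E\mu_1$ and $U=\{u:\|u\|_2=1,\ \|u\|_1\le R\}$. The entries of $\tilde\mu_e$ lie in $[-2,2]$, so the hypothesis forces $\sigma\le1$.

Let $g(x)=\min\{1,(x-\tau-\sigma)_+/\sigma\}$. This function is $1/\sigma$-Lipschitz, and $\mathbb Eg(u^\top\tilde\mu_1)\ge p_0$ for $u\in U$. We use the bounded differences inequality, symmetrization, the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) and the maximal inequality for $2d$ sub-Gaussian variables. With probability at least $1-\alpha$,
$$\sup_{u\in U}\Bigl(\mathbb Eg(u^\top\tilde\mu_1)-\frac1q\sum_eg(u^\top\tilde\mu_e)\Bigr)\le\frac{4R}\sigma\sqrt{\frac{2\log2d}q}+\sqrt{\frac{\log(1/\alpha)}{2q}}\le\frac{7R}\sigma\sqrt{\frac{\log(2d/\alpha)}q}<p_0 .$$

On this event, since $U=-U$, each $u\in U$ has environments $e,e'$ with $u^\top\tilde\mu_e>\tau+\sigma$ and $u^\top\tilde\mu_{e'}<-\tau-\sigma$. Then $u^\top c_e^--u^\top c_{e'}^+>2\sigma$, so the maximum in (2) exceeds $\sigma$ for every $t$.

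Any $u$ in the definition of $\Delta_j^B$ satisfies $\|u\|_2\ge|\beta_{*j}|$ and $u/\|u\|_2\in U$. Rescaling proves the claim. ∎

### A.5 Proof of Theorem 8

Let $Q_a$ be the law of $h_*^{-1}(Z+a)$. We call a law of $(\eta,\tilde\eta,Y)$ a *twin law* if $Y\mid\eta\sim Q_\eta$ and $Y\mid\tilde\eta\sim Q_{\tilde\eta}$. Mixtures of twin laws are twin laws. For such a law, the weights $\omega^\pm$ are computed with $z_*=\bar\vartheta_*-\eta$.

*Step 1: the rival model.* Since $\Delta_j<0$, some $(t,u)$ with $u_j=-\beta_{*j}$ satisfies (3) strictly. Pick $k\notin S_*$. After a small perturbation of $u_k$, we may assume $u_k\ne0$. Put $\tilde\beta=\beta_*+u$ and $\tilde h=h_*+t$, so that $\tilde\beta_j=0$.

Define
$$\eta=\beta_*^\top x,\qquad\tilde\eta=\tilde\beta^\top x-t,\qquad J=[d]\setminus\{j,k\}.$$
The parameters $(h_*,\beta_*)$ and $(\tilde h,\tilde\beta)$ assign the laws $Q_\eta$ and $Q_{\tilde\eta}$ to the response. For fixed $x^J$, $\eta$ is an invertible function of $x^j$ alone, and $\tilde\eta$ is an invertible function of $x^k$ alone. So $(\eta,\tilde\eta-\eta,x^J)$ is an affine coordinate system on $\mathbb R^d$.

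Fix an environment, and let $(a^\pm,\delta^\pm,x_J^\pm)$ be the coordinates of $c_e^\pm$. The hypotheses give $a^+<a^-$ and $\delta^-<0<\delta^+$. We build a mixture of four components that has these weighted means.

*Step 2: the law of $\eta$.* Let $A^\pm(a)=\mathbb E[\omega^\pm\mid\eta=a]$, that is,
$$A^-(a)=\frac fF(\bar\vartheta_*-a),\qquad A^+(a)=\frac f{1-F}(\bar\vartheta_*-a).$$
The ratio $A^-/A^+$ increases strictly from $0$ to $\infty$. The weighted means of $\eta$ equal $a^\pm$ exactly when $\mathbb E\psi(\eta)=0$, where
$$\psi(a)=\bigl(A^-(a)(a-a^-),\ A^+(a)(a-a^+)\bigr).$$

The direction of $\psi(a)$ tends to $(1,0)$ as $a\to\infty$ and to $(0,-1)$ as $a\to-\infty$. For $a\in(a^+,a^-)$, its first coordinate is negative and its second is positive. So there are distinct $s_1,s_2,s_3$ such that every vector in $\mathbb R^2$ is a strictly positive combination of $\psi(s_1),\psi(s_2),\psi(s_3)$.

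Let $\nu$ be the law from Lemma 12. Applying the last statement to $-\int\psi\,d\nu$ and normalizing, we obtain probabilities $p_0,\dots,p_3>0$ with
$$p_0\int\psi\,d\nu+\sum_{i=1}^3p_i\psi(s_i)=0 .$$
Component $i$ has probability $p_i$. In components $i=1,2,3$, set $\eta=\tilde\eta=s_i$ and $Y\sim Q_{s_i}$. In component $0$, let $\eta\sim\nu$. This fixes the total weights $w^\pm=\mathbb E\omega^\pm$.

*Step 3: the other coordinates.* In component $0$, use the twin law from Lemma 12 with $\mathbb E[\omega^\pm(\tilde\eta-\eta)]=\delta^\pm w^\pm/p_0$. The weighted means of $\tilde\eta-\eta$ in the mixture are then $\delta^\pm$.

Set $X^J=0$ in components $0$ and $3$. Set $X^J=\zeta_i$ in components $i=1,2$, where
$$p_1A^\pm(s_1)\zeta_1+p_2A^\pm(s_2)\zeta_2=w^\pm x_J^\pm .$$
This system is solvable because $A^-/A^+$ is injective. The flipped means are now $c_e^\pm$.

*Step 4: both sets are invariant.* Put $\tilde S=\operatorname{supp}\tilde\beta$. Within a component, $X^J$ is constant. So $X^{S_*}$ carries the same information as $\eta$, and $X^{\tilde S}$ carries the same information as $\tilde\eta$.

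Given $X^{S_*}$ and the component, $Y$ therefore has law $Q_\eta$. This law depends only on $X^{S_*}$, so it is also the law of $Y$ given $X^{S_*}$ alone. In the same way, $Y$ given $X^{\tilde S}$ has law $Q_{\tilde\eta}$.

Carry out the construction in each environment, with the same $(t,u)$. Both $S_*$ and $\tilde S$ are invariant, and $j\notin\tilde S$. By Lemma 11, each is the parent set of a structural causal TRAM with this observed distribution. Coverage in the second model bounds the probability of selecting $j$ by $\alpha$. ∎

### A.6 Proof of Theorem 9

(i) Take $K=1$, $M=2q$, $\alpha=1/10$ and $B=1+|\bar\vartheta_*|+db$. Every parent has $\Delta_j\ge\sigma b$. Let $n$ be a sufficiently large multiple of $d^3\log2d$. By a Chernoff bound, $\min_en_e\ge n/(2q)$ with probability at least $9/10$, and then $CB\varepsilon_n<\sigma b$. Theorem 6(ii) and the running time bound give the claim.

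We prove (ii) and (iii) together. If the response has finitely many levels, take from Lemma 12 a finitely supported twin law with $\mathbb E\tilde\eta\ne\mathbb E\eta$, and let $b$ be the largest absolute value taken by $\eta$ or $\tilde\eta$. Otherwise let $b=1$.

*Step 1: encoding a circuit.* Consider a Boolean circuit whose gates compute the conjunction of two literals. Introduce a $0$–$1$ variable for each input, and two variables $g,w$ for each gate. A gate with input literals $l_1,l_2$ is encoded by
$$l_1+l_2-2g-w=0 .$$
This forces $g$ to be their conjunction and $w$ their sum modulo two. Add the equation $o=1$ for the output literal $o$. The solutions of the system correspond bijectively to the satisfying inputs. If there are $N$ variables, there are at most $N$ equations.

*Step 2: the environments.* Introduce one covariate per literal, so that $d=2N$, and let $\mathbf e_l$ be the unit vector of literal $l$. Covariates not mentioned below are zero.

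1. One environment has $X=0$ and $Y\sim Q_0$.
2. For each variable, one environment sets both of its covariates to $1$ and has $Y\sim Q_b$.
3. For each gate, one environment has $X=(\mathbf e_{l_1}+\mathbf e_{l_2}-2\mathbf e_g-\mathbf e_w)/2$ and $Y\sim Q_0$. One more has $X=\mathbf e_o$ and $Y\sim Q_b$.
4. For each variable, one environment sets its covariates to $(\xi,\xi')$, generated as follows. Draw $\xi\sim\text{Bernoulli}(1/2)$, and put $V=Z+b\xi$ and $Y=h_*^{-1}(V)$. If $V>\bar\vartheta_*$, set $\xi'=\xi$. Otherwise draw $\xi'$ afresh from the conditional law of $\xi$ given $V$.
5. If the response has finitely many levels, each variable has one further environment. Its covariates are $(\eta/b,\tilde\eta/b)$, where $(\eta,\tilde\eta,Y)$ has the twin law chosen above.

There are at most $4N+1=2d+1$ environments. Let $E$ be uniform on them.

In type 4, the law of $(\xi,\xi',Y)$ is symmetric in $\xi$ and $\xi'$. Hence $Y\mid\xi\sim Q_{b\xi}$ and $Y\mid\xi'\sim Q_{b\xi'}$. It follows that, for any solution of the system, the set of true literals is invariant with all coefficients equal to $b$. Lemma 11 gives a structural causal TRAM with this parent set. In it, $\|X\|_\infty\le1$ and $|\beta_*^\top X|\le b$, so $\pi_0$ can be chosen independently of the circuit.

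*Step 3: condition (4).* Fix a solution and a variable. By symmetry, let $\xi$ belong to the true literal in the type 4 environment. Since $\xi'=\xi$ on $\{Y>\bar y\}$, the flipped means in these two coordinates are
$$c^+=(a^+,a^+),\qquad c^-=(a^-,a^--\gamma),$$
with all entries in $[0,1]$.

Put $\varphi(x)=(f/F^2)(\bar\vartheta_*-bx)$. By symmetry,
$$\gamma\,\mathbb E\omega^-=\mathbb E[\omega^-(\xi-\xi')]=(\varphi(1)-\varphi(0))\,\mathbb P(\xi=1,\xi'=0).$$
Since $F$ is log-concave, $f/F$ is non-increasing, and so $f/F^2$ is strictly decreasing. The probability on the right is positive because $f>0$. Thus $\gamma\in(0,1]$, and $\gamma$ does not depend on the circuit.

Given $(t,u)$, let $H$ be the left side of (4). Let $u_1,u_2$ be the entries of $u$ for the true and the false literal, and put $s=u_1+u_2$. In types 1 and 2 the covariates are constant, so $D_e=0$. These environments give $|t|\le H$ and $|s|\le2H$.

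In type 4, $u^\top c^+=sa^+$ and $u^\top c^-=sa^--\gamma u_2$. Therefore
$$|u^\top m-t|\ge\tfrac12\gamma|u_2|-3H,\qquad|u^\top D|\le\tfrac12\gamma|u_2|+H .$$
Hence $H\ge\frac12(1-r)\gamma|u_2|-4H$. Together with $|u_1|\le|u_2|+2H$, this gives
$$\max\{|u_1|,|u_2|\}\le\frac{12H}{(1-r)\gamma}.$$
The variable was arbitrary, so (4) holds with $\sigma=(1-r)\gamma/12$.

For (iii), let $H'=\max_e|u^\top\mu_e-t|$. Again $|t|\le H'$ and $|s|\le2H'$. Let $\gamma'=|\mathbb E\tilde\eta-\mathbb E\eta|/b>0$. Type 5 gives $\gamma'\max\{|u_1|,|u_2|\}\le H'+|t|+|s|\le4H'$. It suffices to decrease $\sigma$ so that $\sigma\le\gamma'/4$.

Taking one variable and no equations gives two solutions, with parent sets $\{1\}$ and $\{2\}$. This proves (a).

*Step 4: the other sets are far from invariant.* Suppose that $S$ does not violate invariance by $c$, and let $(\bar\vartheta,\beta)$ witness this. Put $\rho=b/20$.

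In an environment of type 1, 2 or 3, $X$ equals a constant $x_e$ and $Y\sim Q_{\eta_e}$ with $\eta_e\in\{0,b\}$. By continuity of $F^{-1}$, a sufficiently small $c$, chosen independently of the circuit, forces
$$|\bar\vartheta-\bar\vartheta_*|\le\rho,\qquad|\beta^\top x_e-\eta_e|\le2\rho .$$
By type 2, each variable has a literal in $S$ with a positive coefficient.

Suppose that both literals of some variable belong to $S$. In its type 4 environment, consider the event that the literal with a positive coefficient has value $1$ and the other has value $0$. This event has a fixed positive probability. On it, the conditional probability of $\{Y\le\bar y\}$ is $1$, while the fitted probability is at most $F(\bar\vartheta_*+\rho)<1$. For small $c$ this is impossible.

So $S$ contains exactly one literal of each variable, with a coefficient within $2\rho$ of $b$. Let $\mathbf 1_S$ be its indicator vector. In type 3, $\|x_e\|_1\le5/2$, and hence
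$$|b\mathbf 1_S^\top x_e-\eta_e|\le2\rho+5\rho<b/2 .$$
The quantity inside the absolute value is an integer multiple of $b/2$, so it is zero. Thus $S$ is the set of true literals of a solution. If the circuit has exactly one satisfying input, every $S\ne S_*$ violates invariance by $c$.

*Step 5: the reduction.* Valiant and Vazirani (1986) give a randomized polynomial-time map on circuits with two properties. Unsatisfiable circuits remain unsatisfiable. Satisfiable circuits acquire exactly one satisfying input with probability at least an inverse polynomial.

Suppose that an algorithm as in (b) exists. Apply this map, run the algorithm with a polynomial time limit on data from Step 2, and check whether its output encodes a satisfying input. Repetition decides satisfiability with exponentially small error.

This procedure uses coin flips and independent draws from at most four fixed laws: $Q_0$, $Q_b$ and the laws in types 4 and 5. None of them depends on the circuit, and only polynomially many bits of the draws are read. By a union bound, one fixed outcome of all this randomness is correct for all circuits of a given description length. Using that outcome as advice, as in Adleman (1978), gives $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎

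### A.7 Proof of Proposition 10

Let $I$ contain the single level $y$, and put $X(y)=g(y,E,N)$. On $\{Y=y\}$, we have $X=X(y)$ and $h_*^{-1}(Z+\beta_*^\top X(y))=y$. Hence
$$W_I(\theta_*)\le\frac{\mathbf 1\bigl(h_*^{-1}(Z+\beta_*^\top X(y))=y\bigr)}{\pi_{\theta_*}(I\mid X(y))}.$$
The right side has conditional mean one given $(E,N)$. So $\mathbb E[W_I(\theta_*)\mid E]\le1$, and this inequality is all that the proof of Theorem 4 needs. ∎

## B Auxiliary results

**Lemma 11.** If $S$ is invariant with parameters $(h,\beta)$, then the law of $(Y,X,E)$ is generated by a structural causal TRAM with these parameters.

*Proof.* By the tower property we may take $S=\operatorname{supp}\beta$. Generate $E$ first. Then generate the coordinates of $X^S$ one at a time, applying conditional quantile functions to independent uniform variables. Set $Y=h^{-1}(Z+\beta^\top X)$ with independent $Z\sim F$; by invariance, this is the correct conditional law. Generate the remaining covariates one at a time, given all earlier variables. ∎

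**Lemma 12.** Let the response have finitely many levels. There is a finitely supported law $\nu$ with the following property. For all $g^-<0<g^+$, some finitely supported twin law has $\eta\sim\nu$ and $\mathbb E[\omega^\pm(\tilde\eta-\eta)]=g^\pm$. There is also a finitely supported twin law with $\mathbb E\tilde\eta\ne\mathbb E\eta$.

*Proof.* Regard each $Q_a$ as a probability vector. Choose $a_1,\dots,a_m$ so that $Q_{a_1},\dots,Q_{a_m}$ form a basis of the span of all the $Q_a$. Write $Q_a=\sum_i\kappa_i(a)Q_{a_i}$. The functions $\kappa_i$ are bounded because probability vectors are bounded. Summing coordinates gives $\sum_i\kappa_i(a)=1$.

Let $\nu$ be uniform on $\{a_1,\dots,a_m\}$. Fix $\epsilon>0$ with $\epsilon\sup_{i,a}|\kappa_i(a)|\le1/m$. Then
$$\nu_a=\nu+\epsilon\Bigl(\delta_a-\sum_i\kappa_i(a)\delta_{a_i}\Bigr)$$
is a probability measure, and $\int Q_s\,d\nu_a(s)=\int Q_s\,d\nu(s)$.

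Draw $Y$ from this common mixture. Given $Y$, draw $\eta$ and $\tilde\eta$ independently from the posterior laws under the priors $\nu$ and $\nu_a$. This is a twin law. It has $\mathbb E\tilde\eta-\mathbb E\eta=\epsilon(a-\sum_i\kappa_i(a)a_i)$, which is non-zero for large $a$. This proves the second claim.

Let $\Gamma(a)=\bigl(\mathbb E[\omega^-(\tilde\eta-\eta)],\ \mathbb E[\omega^+(\tilde\eta-\eta)]\bigr)$ under this law. Since $\eta$ has a fixed finite support, the non-zero values of $\omega^\pm$ lie between positive constants. On $\{\tilde\eta\ne a\}$, the difference $\tilde\eta-\eta$ is bounded uniformly in $a$. For large $|a|$,
$$\mathbb P(\tilde\eta=a,\,Y\le\bar y)=\epsilon F(\bar\vartheta_*-a),\qquad\mathbb P(\tilde\eta=a,\,Y>\bar y)=\epsilon\bigl(1-F(\bar\vartheta_*-a)\bigr).$$

A log-concave law has a finite first moment, so $aF(\bar\vartheta_*-a)\to0$ as $a\to\infty$. Thus the first coordinate of $\Gamma(a)$ stays bounded while the second tends to $+\infty$. In the same way, the first coordinate of $\Gamma(-a)$ tends to $-\infty$ while the second stays bounded.

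For large $a$ we can therefore write $(g^-,g^+)=p\,\Gamma(a)+p'\,\Gamma(-a)$ with $p,p'>0$ and $p+p'<1$. Mix the two twin laws with weights $p$ and $p'$, and give the remaining weight to the twin law with $\tilde\eta=\eta\sim\nu$. ∎
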